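# Inventory Models with Market Selection: A 2-Approximation for Joint Replenishment and a Sharper Rounding Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model with market selection, a supplier either serves all the demands of a market or loses its revenue. Levi, Geunes, Romeijn and Shmoys showed that an LP-based α-approximation for a traditional model yields the factor $1/(1-e^{-1/\alpha})$ with market selection. With the best published values of α, this is about 2.34 for joint replenishment and 2.35 for the one-warehouse multi-retailer problem. We give deterministic 2-approximation algorithms for both. We assume stationary item (retailer) ordering costs and monotone holding costs, with the usual Monge condition in the second model. We also strengthen the general theorem, so that the factor α is required only on the ordering cost. With soft capacities we obtain the factor 3 for both problems when batch costs and sizes are stationary. For soft-capacitated lot-sizing with linear holding costs, and for soft-capacitated metric facility location with unit demands, we obtain 2.311. The natural LP for joint replenishment with market selection has integrality gap at least 1.775.

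## 1 Introduction

A supplier who can choose its markets must weigh their revenues against the cost of supplying them. Orders are shared among markets, so this cost cannot be assessed one market at a time. Levi, Geunes, Romeijn and Shmoys [9, 5] modeled the decision as follows. Each market $j$ has a revenue $r_j\ge0$ and a set of demands. All demands of a selected market must be met on time, and a rejected market costs $r_j$. The objective is lost revenue plus production cost.

Their main theorem turns an LP-based α-approximation for the traditional model into a $\rho(\alpha)$-approximation with market selection, where
$$\rho(\alpha)=\frac1{1-e^{-1/\alpha}}.$$
The algorithm selects markets by a random threshold and then solves the resulting production problem. We show that the randomness of this threshold can also be used to pay for the production plan.

**The models.** There are $T$ periods. A *demand point* $d$ is a positive demand of one market $j(d)$ for one item in one period $t$. All costs are nonnegative.

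In the *joint replenishment problem* (JRP), an order in period $s$ costs $K^0_s$, plus a stationary cost $K_i$ for each item $i$ it contains. Serving $d$ from period $s\le t$ incurs a holding cost $H^d_s$, which is nonincreasing in $s$. *Lot-sizing* is the case of one item.

In the *one-warehouse multi-retailer problem* (OWMR), items correspond to retailers. A demand is served by a warehouse order in period $a$ and a retailer order in period $s$, where $a\le s\le t$. These orders cost $K^0_a$ and $K_i$. Following [10], the holding cost $H^d_{as}$ is nonincreasing in $a$, and each retailer is of one of two types.

- For a *J-retailer*, $H^d_{as}$ is nondecreasing in $s$, and $H^d_{aa}$ is nonincreasing in $a$.
- For a *W-retailer*, $H^d_{as}$ is nonincreasing in $s$. It also satisfies the Monge condition $H^d_{as}+H^d_{a's'}\le H^d_{as'}+H^d_{a's}$ for $a<a'\le s<s'\le t$.

Stationary linear holding costs have this form. With *soft capacities*, an order of $Q$ units costs $K\lceil Q/U\rceil$, where $K$ is the cost and $U$ the size of a batch.

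**Related literature.** The best published LP-based factors are 1.791 for the JRP [3] and 1.8 for the OWMR problem [10]. The factor with soft capacities in [10] is 3.6. For the JRP with deadlines, where holding costs are zero or infinite, the factor is 1.574 [2]. Li, Du, Xiu and Xu [11] extended the bound $\rho(\alpha)$ to submodular rejection costs and improved on it for uncapacitated facility location. Suriyanarayana et al. [15] study the JRP with rejection of individual demands. For prize-collecting forests with submodular penalties, Ahmadi et al. [1] lowered the threshold bound $\rho(2)$ to 2 by a recursive method, which we do not use.

**Our techniques and results.** The table compares our guarantees with those that the theorem of [9] gives from published algorithms.

| Model with market selection | Earlier | Here |
|---|---|---|
| JRP | 2.34 | **2** |
| OWMR | 2.35 | **2** |
| JRP and OWMR, soft capacities, stationary batch costs and sizes | above 4.1 | **3** |
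| Lot-sizing, soft capacities, linear holding costs | 2.542 | **2.311** |
| Metric facility location, soft capacities, unit demands | 2.542 | **2.311** |

To reach the factor 2 through $\rho(\alpha)$ one would need $\alpha\le1/\ln2\approx1.443$. We claim no new bound for the assembly problem or for uncapacitated facility location.

Our algorithm uses one random threshold θ three times. First, it selects the markets, as in [9] and following Goemans [6]. Second, it gives each demand a window, by keeping the cheapest θ units of its fractional assignment. This is the filtering of Lin and Vitter [12], randomized as in [14]; a reduction from holding costs to deadlines also appears in [3]. Third, it decides where item orders are placed.

The third use is the main new step. Joint orders lie on a randomly shifted grid, as in [4, 10], and the grid does not depend on θ. The item orders can be expensive for a particular threshold, but on average they cost at most twice their LP value.

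Section 2 treats the JRP, and Section 3 gives the general framework. Section 4 extends the rounding to the OWMR problem. Section 5 bounds the integrality gap from below.

## 2 The Joint Replenishment Problem: The Main Example

**The LP.** An *option* for a demand point is a set of orders that together serve it. In the JRP, option $s$ consists of the joint order and the item order in period $s$. Write $K_o$ for the cost of order $o$, and $H^d_p$ for the holding cost of option $p$. We use the relaxation of [9]:

$$\begin{aligned}
\text{minimize}\quad&\sum_j r_jz_j+\sum_oK_oy_o+\sum_{d,p}H^d_px^d_p&&&&\text{(P)}\\
\text{subject to}\quad&\sum_px^d_p+z_{j(d)}=1&&\text{for all }d,&&(1)\\
&\sum_{p\ni o}x^d_p\le y_o&&\text{for all }d,o,&&(2)\\
&x,y\ge0,\quad 0\le z\le1.
\end{aligned}$$

Fix an optimal solution, and let $R$, $F$ and $H$ be the three terms of its objective. Put $v_j=1-z_j$. We write $y^0_s$ and $y^i_s$ for the joint and item order variables. In the JRP we may assume $y^i_s\le y^0_s$, since both bound the same assignment variables of item $i$.

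For each $d$, partition $(0,v_{j(d)}]$ into consecutive left-open intervals of lengths $x^d_p$. Let $p_d(q)$ be the option whose interval contains $q$. In the JRP we list the latest period first.

**A Rounding Algorithm.** Draw θ uniformly from $(\frac12,1]$, and select market $j$ if $v_j\ge\theta$.

Identify period $s$ with the real interval $(s-1,s]$. Let ω and $\mu_i$ be the measures on $(0,T]$ whose densities on this interval are $y^0_s$ and $y^i_s$. We place *marks* on $(0,T]$, and a mark triggers an order in the period that contains it.

1. *Joint marks.* Independently of θ, draw ξ uniformly from $(0,\frac12]$. Put joint marks at the first points $u$ at which $\omega(0,u]$ reaches $\xi,\ \xi+\frac12,\ \xi+1,\dots$. They divide $(0,T]$ into left-open *cells*, each of ω-mass at most $\frac12$.

2. *Groups.* For each item $i$, scan the cells from left to right and collect them into a group. Close the group as soon as its $\mu_i$-mass exceeds $\frac12$, and begin a new one. Any unclosed remainder has mass at most $\frac12$.

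3. *Item marks.* For each closed group, of mass $m$, put an item mark at its right end if that point is a joint mark. (This can fail only at $T$.) If $\theta\le m$, also put an item mark at the left end of its last cell.

Since $\mu_i\le\omega$, a closed group has at least two cells, and $\frac12<m\le1$. In particular, every item mark is a joint mark. Each selected demand is served by the latest order of its item that is not after its due period.

**Analysis.** The first lemma does not depend on the model or on the order in which options are listed. We state it for a general range of thresholds.

**Lemma 1.** *Let $\rho>1$, let θ be uniform on $(1-\frac1\rho,1]$, and select the markets with $v_j\ge\theta$. Then:*

*(i) the expected lost revenue is at most $\rho R$;*

*(ii) market $j$ is selected with probability at most $v_j$;*

*(iii) the sum of $H^d_{p_d(\theta)}$ over the selected demand points has expectation at most $\rho H$.*

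*Proof.* Market $j$ is rejected with probability $\min\{1,\rho z_j\}$. This lies between $z_j$ and $\rho z_j$, which gives (i) and (ii). The density of θ is ρ, so $d$ contributes at most
$$\rho\int_0^{v_{j(d)}}H^d_{p_d(q)}\,dq=\rho\sum_pH^d_px^d_p$$
to the expectation in (iii). ∎

**Lemma 2.** *The expected ordering cost is at most $2F$.*

*Proof.* The expected number of joint marks in period $s$ is $2y^0_s$. The expected number of item marks created by a closed group of mass $m$ is at most
$$1+\Pr[\theta\le m]=1+2\left(m-\tfrac12\right)=2m.$$
The groups of item $i$ are disjoint, so its expected number of orders is at most $2\sum_sy^i_s$. Each of them costs $K_i$. ∎

**Lemma 3.** *For all θ and ξ, every selected demand point $d$ is served, with holding cost at most $H^d_{p_d(\theta)}$.*

*Proof.* Let $d$ concern item $i$ and period $t$. We first check that the marks of item $i$ divide $(0,T]$ into intervals of $\mu_i$-mass strictly less than θ. A closed group that is not split has mass $m<\theta$. A split group has two parts, each of mass at most $\frac12<\theta$. The remainder also has mass at most $\frac12$.

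Let $s=p_d(\theta)$. By (2),
$$\mu_i(s-1,t]\ \ge\ \sum_{s'=s}^tx^d_{s'}\ \ge\ \theta .$$
Hence $(s-1,t]$ contains a mark of item $i$. The item is therefore ordered in one of the periods $s,\dots,t$, and monotonicity of the holding cost gives the claim. ∎

Lemma 1 with $\rho=2$, together with Lemmas 2 and 3, bounds the expected total cost by $2(R+F+H)$.

### 2.1 Deterministic Algorithm

The selected set changes only when θ passes some $v_j$. The set of joint order periods changes only when ξ passes some $\omega(0,s]$ modulo $\frac12$, for an integer $s$. So only polynomially many pairs of these two sets occur.

For a fixed pair, each item poses an independent lot-sizing problem restricted to the joint order periods. We solve it by the dynamic program of Wagner and Whitin [16], discarding infeasible pairs. The best solution found costs no more than any outcome of the randomized algorithm. This proves our first theorem.

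**Theorem 1.** *For the JRP with market selection, with the cost structure of Section 1, a solution of cost at most twice the optimum of (P) can be found in deterministic polynomial time.*

## 3 General LP-Rounding Framework

Now consider any model whose market selection relaxation has polynomial size and the form (P). We allow additional constraints $Ax\le By$ with $A,B\ge0$, which cover the soft capacity constraints of [9]. The *traditional LP* for a set of markets is obtained by keeping only their demand points and setting their $z_j$ to zero.

For a feasible solution $(x',y')$ of a traditional LP, define
$$F(y')=\sum_oK_oy'_o,\qquad H(x')=\sum_{d,p}H^d_px'^d_p,\qquad H_{\max}(x')=\sum_d\max\{H^d_p:x'^d_p>0\}.$$

**Theorem 2.** *Let $\alpha\ge1$. Suppose that a polynomial-time algorithm converts every feasible solution $(x',y')$ of a traditional LP into a production plan, and that it has one of the following guarantees on the cost of the plan:*

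*(a) at most $\alpha F(y')+\rho(\alpha)H(x')$;*

*(b) at most $\alpha F(y')+H_{\max}(x')$.*

*Then the model with market selection has an LP-based $\rho(\alpha)$-approximation algorithm. If the assumed guarantee holds only in expectation, so does the conclusion.*

*Proof.* Write $\rho=\rho(\alpha)$ and $\tau=1-1/\rho=e^{-1/\alpha}$, and select markets as in Lemma 1. The expected lost revenue is at most $\rho R$. Put $y'=y/\theta$. Then
$$\mathbb E[\alpha F(y')]=\alpha\rho\ln(1/\tau)\,F=\rho F .$$

In case (a), put $x'^d=x^d/v_{j(d)}$ for each selected $d$. These assignments sum to one and satisfy $x'\le x/\theta$, so $(x',y')$ is feasible. Lemma 1(ii) gives $\mathbb E[H(x')]\le H$.

In case (b), list the options of each $d$ in nondecreasing order of cost. Obtain $x'^d$ by keeping the first θ units of $x^d$ and dividing by θ. Again the assignments sum to one and $x'\le x/\theta$, so $(x',y')$ is feasible. The largest cost in the support of $x'^d$ is $H^d_{p_d(\theta)}$. Lemma 1(iii) gives $\mathbb E[H_{\max}(x')]\le\rho H$.

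In both cases the expected total cost is at most $\rho(R+F+H)$.

To remove the random threshold, cut $(\tau,1]$ at all the $v_j$ and at all the breakpoints of the functions $p_d$. On each resulting left-open interval, the only term of our cost bound that varies is $\alpha F/\theta$. It therefore suffices to try the right endpoints and keep the best solution. ∎

Since $\alpha<\rho(\alpha)$, every LP-based α-approximation satisfies (a). Thus Theorem 2 contains the main theorem of [9].

For the JRP, condition (b) asks only for an algorithm for the deadline version. Indeed, give each demand the window that starts at the earliest period in its support. The 1.574-approximation of [2] then yields the factor 2.127 in expectation. Theorem 1 improves on this by averaging the item ordering cost over the thresholds.

**Approximation results.** Accounting separately for the assignment cost, as in case (a), is particularly useful with soft capacities. Consider lot-sizing or facility location, where an option is a single order or facility $s$. Let $q_d$ be the size of demand $d$, and add to (P) the constraints
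$$\sum_dq_dx^d_s\le U_sy_s .$$

As in [10, 13], we bound the cost $K_s\lceil Q/U_s\rceil$ of a nonempty order by its *linearized cost* $K_s+c_sQ$, where $c_s=K_s/U_s$. Put $V(x')=\sum_{d,s}c_sq_dx'^d_s$. The capacity constraints give $V(x)\le F$.

In two models one can compute, in polynomial time, a plan whose linearized cost, including holding or connection cost, is at most
$$F(y')+V(x')+2H(x')\tag{3}$$
for every feasible $(x',y')$.

- For lot-sizing with linear holding costs, the uncapacitated facility location type LP has an integral optimum, even with time-dependent fixed and unit ordering costs [8]. An optimal plan for the linearized costs therefore satisfies (3).
- For metric facility location with unit demands, Mahdian, Ye and Zhang [13] apply the greedy algorithm of [7] to the linearized costs. The dual-fitting analysis gives numbers $b_d$ that sum to the cost of the plan and satisfy $\sum_{d\in D}b_d\le K_s+\sum_{d\in D}(c_s+2H^d_s)$ for every facility $s$ and client set $D$. Since $x'^d_s\le y'_s$, it follows that $\sum_dx'^d_s(b_d-c_s-2H^d_s)\le K_sy'_s$. Summing over $s$ gives (3).

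**Theorem 3.** *There are deterministic 2.311-approximation algorithms for the market selection variants of soft-capacitated lot-sizing with linear holding costs and of soft-capacitated metric facility location with unit demands.*

*Proof.* Select markets as in Lemma 1 with $\rho=2.311$, and put $x'^d=x^d/v_{j(d)}$ and $y'=y/\theta$. Lemma 1(ii) gives $\mathbb E[V(x')]\le V(x)\le F$ and $\mathbb E[H(x')]\le H$. By (3), the expected total cost is at most
$$\rho R+\Big(\rho\ln\frac{\rho}{\rho-1}+1\Big)F+2H .$$
The coefficient of $F$ is less than $2.3102$. The plan depends only on the selected set, so we can try all the threshold sets and keep the best. ∎

## 4 Extension to the One-Warehouse Multi-Retailer Problem

**The LP.** An option is now a pair $(a,s)$, and $y^0$ denotes the warehouse order variables.

For a J-retailer we allow only the options $(a,a)$, as in [10]. Nothing is lost by this. Each order of such a retailer can draw all its units from the latest warehouse order so far, and can then be moved back to that period. Neither step increases the cost. A J-retailer therefore behaves exactly like an item in Section 2.

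A W-retailer may order between warehouse orders, so $\mu_i\le\omega$ can fail. We use the following consequence of the Monge condition, which also appears in [10].

**Lemma 4.** *Without changing $y$ or $z$, we may assume that the options in the support of each demand point of a W-retailer can be listed so that both coordinates are nonincreasing.*

*Proof.* Among the optimal choices of $x^d$, take one that maximizes $\sum_{a,s}a\,s\,x^d_{as}$. Suppose that its support contains $(a,s')$ and $(a',s)$ with $a<a'$ and $s<s'$. Move a small amount $\varepsilon>0$ from these two options to $(a,s)$ and $(a',s')$. The new pairs are valid options because $a'\le s$. The left sides of (1) and (2) are unchanged, and by the Monge condition the cost does not increase. The maximized sum grows by $\varepsilon(a'-a)(s'-s)>0$, a contradiction. ∎

We use this listing to define $p_d$.

**A Rounding Algorithm.** Choose θ, the warehouse (joint) marks and the groups as in Section 2. Treat J-retailers as items.

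For a W-retailer, a closed group can have any mass $m>\frac12$. Write $m=\frac k2+f$, where $k\ge1$ is an integer and $0<f\le\frac12$. For $l=1,\dots,k$, let $u_l$ be the last point at which the $\mu_i$-mass accumulated from the left end of the group equals $l/2$. Put retailer marks

- at the right end of the group, if it is a warehouse mark;
- at $u_1,\dots,u_{k-1}$;
- at $u_k$, if $\theta\le\frac12+f$.

Each selected demand is served by its cheapest available option.

**Analysis.**

**Lemma 5.** *A W-retailer $i$ places at most $2\sum_sy^i_s$ orders in expectation. Each of its selected demand points $d$ is served, with holding cost at most $H^d_{p_d(\theta)}$.*

*Proof.* The expected number of marks created by a closed group is at most $1+(k-1)+2f=2m$. This gives the first claim.

The retailer marks have two properties. First, they divide $(0,T]$ into intervals of $\mu_i$-mass less than θ. Each interval has mass at most $\frac12$, except when $u_k$ is omitted, and in that case its mass is $\frac12+f<\theta$.

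Second, if a retailer mark $u$ is not a warehouse mark, then the first warehouse mark after $u$, if there is one, is a retailer mark. To see this, note that the part of a group before its last cell has mass at most $\frac12$. Each $u_l$ therefore lies at or after the left end of the last cell, and before its right end. The next warehouse mark can only be the right end of the group.

Now let $d$ be due in period $t$, and let $p_d(\theta)=(a,s)$. By Lemma 4, at least θ units of $x^d$ use options whose coordinates are at least $a$ and $s$, respectively. By (2),
$$\omega(a-1,t]\ge\theta\qquad\text{and}\qquad\mu_i(s-1,t]\ge\theta .$$
Hence there are a warehouse mark $w\in(a-1,t]$ and a retailer mark $u\in(s-1,t]$.

If $w\le u$, use these two marks. If $w>u$, the second property shows that some point of $[u,w]$ is a mark of both kinds, and we use that point for both orders. In either case we obtain an available option $(a',s')$ with $a\le a'\le s'$ and $s\le s'\le t$. By monotonicity, $H^d_{a's'}\le H^d_{as'}\le H^d_{as}$. ∎

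Lemmas 1, 2, 3 and 5 bound the expected cost by $2(R+F+H)$.

The derandomization of Section 2.1 also applies. Once the warehouse orders are fixed, an order of a W-retailer in period $s$ draws on the latest warehouse order $a(s)\le s$. The cost $H^d_{a(s),s}$ is nonincreasing in $s$, so each retailer again poses a lot-sizing problem. We obtain the following theorem.

**Theorem 4.** *The OWMR problem with market selection, with the cost structure of Section 1, has a deterministic LP-based 2-approximation algorithm.*

We next add soft capacities. Suppose that the warehouse (or joint order) $i=0$ and every retailer (or item) $i$ has a stationary batch cost $K_i$ and batch size $U_i$.

**Theorem 5.** *With stationary batch costs and sizes, and the holding costs of Section 1, the soft-capacitated JRP and OWMR problems with market selection have deterministic 3-approximation algorithms.*

*Proof.* Let $D_{ij}$ be the total demand of market $j$ that must pass through $i$. Add to (P) the constraints
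$$U_i\sum_sy^i_s\ \ge\ \sum_j(1-z_j)D_{ij}\qquad\text{for all }i\ge0.\tag{4}$$
The LP is a relaxation. Given a plan, let $y$ count its batches, and let $x$ record the fraction of each demand that uses each option. For a J-retailer, move the orders as at the start of this section, carrying their batch counts with them. This preserves (1), (2) and (4), and does not increase the LP objective.

Round an optimal LP solution as before, ignoring the capacities. For items and J-retailers, use the density $\min\{y^i_s,y^0_s\}$ for $\mu_i$, which still satisfies (2). If each order is charged for one batch, the expected cost is at most $2(R+F+H)$.

Let $Q_i$ be the total selected demand that passes through $i$. The additional batches cost at most $\sum_iK_iQ_i/U_i$. By Lemma 1(ii) and (4), this sum has expectation at most $F$. The total is at most $2R+3F+2H$. The added term depends only on the selected set, so the derandomization still applies. ∎

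## 5 A Lower Bound on the Integrality Gap

We finish by bounding how much more can be gained from (P). The instance uses a periodic two-item pattern of the kind introduced in [2] for the deadline problem. We repeat this pattern at many scales, with one market for each scale.

**Theorem 6.** *The integrality gap of (P) for the JRP with market selection is at least $\rho(35/29)>1.775$, even with two items and stationary ordering costs.*

*Proof.* Let the joint ordering cost be 2, and let $K_1=0$ and $K_2=3$. Take large integers $n$, $M$ and $T$. Put
$$\tau=e^{-29/35},\qquad n_0=\lceil\tau n\rceil,\qquad A=\frac{T}{nM}.$$
We let $T$, then $M$, then $n$ tend to infinity.

The markets are $j=n_0,\dots,n$. Their revenues are $r_j=A\big(\frac nj-\frac n{j+1}\big)$ for $j<n$, and $r_n=A$. Market $j$ has a unit demand for each item in every period $t\ge7nM$ with $t\equiv j\pmod n$. Item 1 can be supplied at no holding cost from the $5jM$ periods ending at $t$, and item 2 from the $7jM$ periods ending at $t$. Supplying either item earlier costs $An/n_0$.

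For a fractional solution, take
$$y^0_s=y^1_s=\frac1{5nM},\qquad y^2_s=\frac1{7nM},\qquad v_j=\frac jn,$$
and spread each demand evenly over its free periods. Then $H=0$ and $F=\frac{29}{35}A$. Moreover,
$$\frac RA=\frac n{n_0}-1-\sum_{j=n_0}^{n-1}\frac1{j+1}\ \longrightarrow\ \frac1\tau-1-\frac{29}{35}.$$
The LP optimum is therefore at most $(1/\tau-1+o(1))A$.

We claim that every integer solution costs at least $(1-o(1))An/n_0$. This is clear if it pays any holding cost or selects no market. Otherwise, let $j$ be its smallest selected market. The lost revenue is then at least $A(n/n_0-n/j)$.

Put $\ell=jM+n$. After period $7nM$, any $5\ell$ consecutive periods contain all the free periods of some item 1 demand of market $j$. They must therefore contain a joint order. Similarly, any $7\ell$ consecutive periods contain an order of item 2.

Consider consecutive orders of item 2 in periods $s<s'$ of this range. Then $s'-s\le7\ell$. The orders in $(s,s']$ cost at least 5. If $s'-s>5\ell$, there is another joint order between them, and the cost is at least 7. In both cases it is at least $(s'-s)/\ell$.

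The total ordering cost is thus at least $(T-O(nM))/\ell=(1-o(1))An/j$. Adding the lost revenue proves the claim. The ratio of our two bounds tends to $1/(1-\tau)=\rho(35/29)$. ∎

By Theorems 1 and 6, the integrality gap of (P) for the JRP with market selection lies between 1.775 and 2. Its exact value remains open.
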